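\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\Rem}{\mathrm{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Two Time-scale TDC over Markovian Samples:\\ Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning with gradient correction (TDC) is a standard method for off-policy evaluation with linear features. Xu, Zou and Liang bounded its mean square error along a Markovian trajectory by roughly $t^{-2/3}$. Later work reached the rate $1/t$, but did not determine how the sample complexity scales with the problem. We prove an error bound with universal constants and no logarithmic factors for unprojected TDC. It is explicit in the dimension $d$, the mixing time $\tau$, the largest importance weight $\rmax$ and a curvature parameter $\lambda$. Its leading term is $d(\tau+\rmax)/(\lambda t)$, which we show to be minimax optimal. We also prove a lower bound for TDC itself, over a wide class of stepsize schedules. When $\rmax$ is of constant order, the bounds match: the worst-case number of samples needed for error $\epsilon$ is
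$\Theta\big(\frac{d\tau}{\lambda\epsilon}+\frac{\tau}{\lambda^{2}\sqrt\epsilon}\big)$.
The factor $\lambda^{-2}$ is caused by Markovian dependence, and a blockwise version of TDC reduces it to $\lambda^{-3/2}$, up to a logarithm.
\end{abstract}

\section{Introduction}

Off-policy evaluation asks for the value function of a \emph{target} policy when the data come from a \emph{behavior} policy. With linear function approximation, ordinary temporal difference (TD) learning can diverge on such data \cite{baird}. The TDC algorithm \cite{sutton} restores convergence. It updates a main parameter with a small stepsize $\alpha_t$ and an auxiliary parameter with a larger stepsize $\beta_t$.

Xu, Zou and Liang \cite{xu} analyzed projected TDC along one Markovian trajectory. For $\alpha_t\propto t^{-\sigma}$ and $\beta_t\propto t^{-\nu}$, their main theorem bounds the mean square error by nearly $t^{-\min\{\nu,2(\sigma-\nu)\}}$, which is at best $t^{-2/3}$. The dependence on $t$ has since been sharpened. The rate $1/t$ was proved in \cite{kaledin}, its exact leading constant was found in \cite{haque}, and the order $\alpha+\beta^2$ was obtained for constant stepsizes in \cite{kwon}.

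These results leave open how many samples TDC needs on an ill-conditioned, slowly mixing or strongly off-policy problem. Their remainder terms and stepsize restrictions contain problem-dependent constants that are unspecified or not known to be sharp. Even for i.i.d.\ samples, the explicit bound of \cite{li} contains the seventh power of the largest importance weight and a product of seven inverse eigenvalues.
\begin{itemize}
\item \emph{What is the correct dependence of the error of TDC on the dimension, the mixing time, the importance weights and the conditioning? Does it match the statistical limit?}
\end{itemize}
Markovian data also bias the iterates. For a well chosen schedule the bias is of lower order in $t$, but it may dominate for a long time.
\begin{itemize}
\item \emph{How long does this phase last? Can it be shortened by tuning the stepsizes, or only by changing how the samples are used?}
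\end{itemize}

\subsection{Our Contribution}

Let $\lambda$ be a lower bound on the eigenvalues of the mean dynamics on both time-scales, and let $V=\tau+\rmax$.

We prove that, apart from a decaying initial term, the mean square error of TDC is at most a universal multiple of
\[
dV\alpha_t+V^2\beta_t^2/\lambda^2
\]
times the squared size of the TD error at the solution (Theorem~\ref{thm:upper}). The assumptions on the problem are those of \cite{xu}, and no projection is used. The exponent of \cite{xu} becomes $\min\{\sigma,2\nu\}$, which is strictly larger for every pair $0<\nu<\sigma\le1$. The main gain over later work is in the parameters: the mixing time and the importance weight add, and the ratio $\alpha_t/\beta_t$ need not shrink with $\lambda$.

We then show that neither term can be removed. With $\alpha_t\asymp1/(\lambda t)$, the first term is the minimax rate in all of $d,\tau,\rmax,\lambda$ and $t$ (Theorem~\ref{thm:minimax}). The second term is attained on a four-state problem, where every slowly varying schedule with $\alpha_t\le\beta_t\lesssim1/\tau$ needs $\Omega(\tau/(\lambda^2\sqrt\epsilon))$ samples (Theorem~\ref{thm:bias}). This determines the worst-case sample complexity of TDC when $\rmax$ is of constant order.

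Finally, we show that TDC run on separated blocks of samples goes below this lower bound, with $\lambda^{-3/2}$ in place of $\lambda^{-2}$ (Theorem~\ref{thm:block}).

The upper bounds rest on a change of variables that makes the coupling between the two time-scales skew-symmetric. A well-conditioned quadratic form then contracts under the mean dynamics, and a companion form contracts under their transpose. The latter lets us add up the noise without losing any condition number.

\subsection{Related Work}

\textbf{Off-policy two time-scale TDC.} Finite-sample bounds for i.i.d.\ data were given in \cite{dalal18,dalal20}, and a mini-batch version for Markovian data was studied in \cite{xuliang}. The closest work on explicit parameter dependence is \cite{li}. For i.i.d.\ data it proves a high-probability sample complexity that scales as $\rmax^7\lambda_1^{-4}\lambda_2^{-3}\epsilon^{-1}$, where $\lambda_1,\lambda_2$ are the smallest eigenvalues on the two time-scales. Its matching lower bound concerns the on-policy case. Our bounds are in mean square.

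\textbf{Two time-scale stochastic approximation (SA).} Asymptotic rates for linear SA go back to \cite{konda}. The expansion in \cite{haque} treats finite chains with $\sigma=1$ and $\nu>1/2$, and that paper observes numerically that it fails for $\nu<1/2$. Theorem~\ref{thm:bias} proves this failure for TDC. The split into a variance of order $\alpha$ and a squared bias of order $\beta^2$ is due to \cite{kwon}. There the stepsizes are constant, their ratio is bounded by a product of inverse condition numbers, and polynomial and logarithmic factors are suppressed. Recent work also covers Gaussian approximation \cite{butyrin}, projected schemes \cite{singh} and nonlinear schemes \cite{lamouri}.

\textbf{Lower bounds and Markovian bias.} Statistical lower bounds for related problems appear in \cite{duan,mou}. The stepsize bias of one time-scale methods is studied in \cite{bresler,huo}, and \cite{bresler} removes it by dropping data. Our blockwise scheme combines that device with the mini-batches of \cite{xuliang}.

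\textbf{Techniques.} We use the Poisson equation as in \cite{bmp,kaledin}, and separate the response to additive noise as in \cite{aguech}. Lyapunov functions with a cross term are familiar from hypocoercivity \cite{villani} and primal-dual dynamics \cite{qu}. Related changes of variables occur in \cite{konda,lim}.

\section{Problem Formulation}

\subsection{Off-policy Value Function Evaluation}

Consider a Markov decision process with a measurable state space, finitely many actions, rewards $r(s,a,s')$ bounded in absolute value by $r_{\max}$, and discount factor $\gamma\in(0,1)$. We observe one trajectory $(s_t,a_t,r_t,s_{t+1})_{t\ge0}$ of a behavior policy $\pi_b$, started from an arbitrary distribution. The states form a Markov chain with kernel $\mathsf P$ and stationary distribution $\mu$. The goal is to approximate the value function of a target policy $\pi$ by $\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$. Write $\phi_t=\phi(s_t)$ and $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$.

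\subsection{Two Time-Scale TDC}

Define
\[
A_t=\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top,\quad
B_t=\gamma\rho_t\phi_{t+1}\phi_t^\top,\quad
C_t=\phi_t\phi_t^\top,\quad b_t=\rho_tr_t\phi_t,
\]
and let $A,B,C,b$ be their stationary means. The three matrices have the opposite sign to those in \cite{xu}, and $C-B=A^\top$. Starting from deterministic $\theta_0,w_0$, TDC estimates $\theta^*=A^{-1}b$ by
\begin{align}
\theta_{t+1}&=\theta_t+\alpha_t(b_t-A_t\theta_t-B_tw_t),\label{eq:tdc1}\\
w_{t+1}&=w_t+\beta_t(b_t-A_t\theta_t-C_tw_t).\label{eq:tdc2}
\end{align}
This is the recursion of \cite{xu} without its projection step.

\begin{assumption}[Problem solvability]\label{as:1}
$A$ and $C$ are invertible.
\end{assumption}
\begin{assumption}[Bounded feature]\label{as:2}
For all $s,a$, we have $\|\phi(s)\|\le1$ and $\pi(a|s)\le\rmax\pi_b(a|s)$, where $\rmax<\infty$.
\end{assumption}
\begin{assumption}[Geometric ergodicity]\label{as:3}
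There is an integer $\tau\ge1$ such that $d_{TV}(\mathsf P^\tau(s,\cdot),\mathsf P^\tau(s',\cdot))\le1/2$ for all $s,s'$.
\end{assumption}

Assumption~\ref{as:3} is equivalent to the uniform geometric ergodicity assumed in \cite{xu}, and $\tau$ may be taken to be the usual mixing time. It implies that the laws of $s_k$ under any two initial distributions differ by at most $2^{-\lfloor k/\tau\rfloor}$ in total variation.

Fix any $\lambda>0$ with
\begin{equation}\label{eq:lambda}
A^\top C^{-1}A\succeq\lambda I,\qquad C\succeq\lambda I.
\end{equation}
Let $D$ be a uniform bound on the TD error $|r_t+(\gamma\phi_{t+1}-\phi_t)^\top\theta^*|$, for example $D=r_{\max}+2\|\theta^*\|$. Put
\[
V=\tau+\rmax,\qquad \Delta_0=\|\theta_0-\theta^*\|^2+\|w_0\|^2.
\]
We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_M^2=x^\top Mx$. The letters $K,c$ denote positive universal constants that may change between occurrences, and $a\lesssim b$ means $a\le Kb$.

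\section{Main Theorems}

\subsection{Non-asymptotic Analysis under Diminishing and Constant Stepsize}

The tracking error is $z_t=w_t-C^{-1}(b-A\theta_t)$. We consider positive deterministic stepsizes such that, for all $t$,
\begin{equation}\label{eq:step}
4\sqrt{\rmax}\,\alpha_t\le\beta_t\le\frac1{100},\qquad
\frac{\alpha_t}{\alpha_{t+1}},\ \frac{\beta_t}{\beta_{t+1}}\in[1,\,1+c_0\lambda\alpha_t].
\end{equation}
Let $\Gamma_{k,t}=\prod_{j=k}^{t-1}(1-\lambda\alpha_j/200)$.

\begin{theorem}\label{thm:upper}
There is a universal constant $c_0\in(0,1)$ with the following property. Suppose that Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:step} hold, and that $\beta_0\le c_0\lambda/V$. Put
\[
U_t=\Gamma_{0,t}\Delta_0+\frac{V^2D^2\beta_t^2}{\lambda^2}.
\]
Then the iterates \eqref{eq:tdc1}--\eqref{eq:tdc2} satisfy, for all $t\ge0$,
\begin{align}
\E\|\theta_t-\theta^*\|^2&\lesssim dVD^2\alpha_t+U_t,\label{eq:main}\\
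\E\|z_t\|^2&\lesssim dVD^2\beta_t+\frac{dVD^2\alpha_t+U_t}{\lambda}.\label{eq:track}
\end{align}
\end{theorem}

Constant stepsizes satisfy the second condition in \eqref{eq:step} automatically. Now take the stepsizes of \cite{xu}, namely $\alpha_t=c_\alpha/(1+t)^\sigma$ and $\beta_t=c_\beta/(1+t)^\nu$ with $0<\nu<\sigma\le1$. If $\sigma=1$, assume $c_\alpha\ge1/(c_0\lambda)$. The hypotheses hold from some deterministic time on, and the iterates at that time are bounded. Applying the theorem conditionally from that time, and using Lemma~\ref{lem:sum}(a) for the initial term, gives
\[
\E\|\theta_t-\theta^*\|^2=\mathcal O(t^{-\sigma}+t^{-2\nu}),\qquad
\E\|z_t\|^2=\mathcal O(t^{-\nu}).
\]
The term $t^{-2(\sigma-\nu)}$ in \cite{xu}, which forced the two exponents apart, is absent. It is therefore best to take $\beta_t$ as small as \eqref{eq:step} allows.

\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{as:1}--\ref{as:3}, let
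\[
\alpha_t=\frac1{c_0\lambda(t+t_0)},\qquad \beta_t=4\sqrt{\rmax}\,\alpha_t,\qquad
t_0=\frac{4\sqrt{\rmax}\,V}{c_0^2\lambda^2}.
\]
Then, for all $t\ge1$,
\[
\E\|\theta_t-\theta^*\|^2\lesssim
\frac{d(\tau+\rmax)D^2}{\lambda t}+\frac{\rmax V^2(D^2+\Delta_0)}{\lambda^4t^2}.
\]
\end{corollary}

Indeed, these stepsizes satisfy the hypotheses of Theorem~\ref{thm:upper}, and Lemma~\ref{lem:sum}(a) gives $\Gamma_{0,t}\le(\alpha_t/\alpha_0)^2\le(t_0/t)^2$.

\subsection{Lower Bounds}

Let $\mathcal M(d,\tau,\rmax,\lambda)$ be the class of problems of dimension at most $d$ that satisfy Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:lambda}, with $r_{\max}\le1$ and $\|\theta^*\|\le1$. The discount factor and the initial distribution are unrestricted. On this class we may take $D=3$, and $\Delta_0\le1$ when $\theta_0=w_0=0$.

\begin{theorem}\label{thm:minimax}
Let $\rmax\ge2$ and $\lambda\le1/(4d)$. Every estimator $\hat\theta$ computed from $t\ge1$ transitions satisfies
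\[
\sup_{\mathcal M(d,\tau,\rmax,\lambda)}\E\|\hat\theta-\theta^*\|^2
\ge c\min\Big\{1,\frac{d(\tau+\rmax)}{\lambda t}\Big\}.
\]
This holds even if the estimator knows the features, the policies, the reward function and $\gamma$.
\end{theorem}

Hence the last iterate of TDC is minimax optimal, up to a universal constant, once $t\ge\rmax V/(d\lambda^3)$. The next theorem shows that a long initial phase is a property of the algorithm. It applies to all deterministic schedules with
\begin{equation}\label{eq:regular}
0<\alpha_t\le\beta_t\le\frac{c_1}\tau,\qquad
1\le\frac{\beta_t}{\beta_{t+1}}\le\frac{\alpha_t}{\alpha_{t+1}}\le1+c_1\beta_t.
\end{equation}

\begin{theorem}\label{thm:bias}
There is a universal constant $c_1\in(0,1)$ such that, for all $\tau\ge1/c_1$ and $\lambda\le c_1^2$, the class $\mathcal M(1,\tau,2,\lambda)$ contains a four-state problem with $\gamma=0.9$ and the following property. For every schedule satisfying \eqref{eq:regular} and every $t\ge1$, TDC started from $\theta_0=w_0=0$ obeys
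\[
\E\|\theta_t-\theta^*\|^2\ge\|\E\theta_t-\theta^*\|^2
\ge c\min\Big\{1,\ \frac{\tau^2\beta_t^2}{\lambda^2}+\frac{\tau^2}{\lambda^4t^2}\Big\}.
\]
\end{theorem}

Condition \eqref{eq:regular} does not involve $\lambda$. For $\lambda\le c_1^2$, it includes every schedule of Theorem~\ref{thm:upper} with nonincreasing ratio $\alpha_t/\beta_t$, as well as much larger or faster decaying ones. Combining Corollary~\ref{cor:rate} with Theorems~\ref{thm:minimax} and~\ref{thm:bias} gives the following.

\begin{corollary}\label{cor:complexity}
Let $\tau\ge1/c_1$, $\lambda\le\min\{c_1^2,1/(4d)\}$ and $\epsilon\le c$. Consider the least $t$ for which some schedule satisfying \eqref{eq:regular}, started from zero, gives $\E\|\theta_t-\theta^*\|^2\le\epsilon$ throughout $\mathcal M(d,\tau,2,\lambda)$. Up to universal constants, it equals
\[
\frac{d\tau}{\lambda\epsilon}+\frac{\tau}{\lambda^2\sqrt\epsilon}.
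\]
The same holds for any fixed $\rmax\ge2$, with constants depending only on $\rmax$.
\end{corollary}

\textbf{Source of the bias.} The vector $w_t$ is correlated with the current state, at order $\tau\beta_t$. The update of $\theta_t$ multiplies $w_t$ by a state-dependent matrix, which turns this correlation into a drift. The restoring force has strength only $\lambda$, so $\theta_t$ is displaced by $\tau\beta_t/\lambda$.

\subsection{TDC under Blockwise Sampling}

This correlation can be suppressed by waiting between updates.

\medskip
\noindent\textbf{Algorithm 1 (Blockwise TDC).} The inputs are a sample budget $T$, a length $\ell$, stepsizes $\alpha_k,\beta_k$ and $\theta_0,w_0$. For $k=0,\dots,N-1$, where $N=\lfloor T/(2\ell)\rfloor$:
\begin{enumerate}
\item Skip the transitions with $2\ell k\le t<2\ell k+\ell$.
\item With the sums taken over $2\ell k+\ell\le t<2\ell(k+1)$, set
\[
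\theta_{k+1}=\theta_k+\frac{\alpha_k}\ell\sum_t(b_t-A_t\theta_k-B_tw_k),\qquad
w_{k+1}=w_k+\frac{\beta_k}\ell\sum_t(b_t-A_t\theta_k-C_tw_k).
\]
\end{enumerate}
The output is $\theta_N$. Memory and time per sample remain $\mathcal O(d)$.

\begin{theorem}\label{thm:block}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold, and let $K_1$ be a sufficiently large universal constant. For $T\ge2$, set
\[
\ell=\lceil\tau\log_2T\rceil,\qquad
T_0=\frac{dV}\lambda+\sqrt{\rmax}\Big(\frac V{\lambda^{3/2}}+\frac\ell\lambda\Big),\qquad
k_0=\frac{K_1T_0}{\ell},
\]
and use $\alpha_k=1/(c_0\lambda(k+k_0))$ and $\beta_k=4\sqrt{\rmax}\,\alpha_k$. If $T\ge K_1T_0$, then
\[
\E\|\theta_N-\theta^*\|^2\lesssim(D^2+\Delta_0)\Big(\frac{dV}{\lambda T}+\frac{T_0^2}{T^2}\Big).
\]
For i.i.d.\ stationary transitions, the same bound holds for ordinary TDC, with $\ell=1$, no skipping, $N=T$ and $V=\rmax$.
\end{theorem}

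On $\mathcal M(d,\tau,2,\lambda)$, the second term of the sample complexity thus falls from $\tau/(\lambda^2\sqrt\epsilon)$ to $\tau/(\lambda^{3/2}\sqrt\epsilon)$, up to a logarithm. By Theorem~\ref{thm:bias}, no schedule in \eqref{eq:regular} achieves this for ordinary TDC. For i.i.d.\ data with $D,\Delta_0\lesssim1$, the sample complexity is
\[
\mathcal O\Big(\frac{d\rmax}{\lambda\epsilon}+\frac{\rmax^{3/2}}{\lambda^{3/2}\sqrt\epsilon}\Big),\qquad \epsilon\le1.
\]

\section{Conclusion}

We bounded the error of TDC along a Markovian trajectory with explicit dependence on all problem parameters. The leading term is minimax optimal. For importance weights of constant order, the full sample complexity is sharp over the schedules \eqref{eq:regular}, and blockwise sampling improves on it. We have not determined the best power of $\rmax$ in the second term, or whether the exponent $3/2$ in Theorem~\ref{thm:block} is optimal. Our stepsizes also require bounds on $\lambda$, $\tau$ and $\rmax$.

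\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Technical Proofs for Theorem~\ref{thm:upper}}

Section~\ref{sec:sketch} outlines the argument and Section~\ref{sec:proof} carries it out. The lemmas it uses are proved in Sections~\ref{sec:mean} and~\ref{sec:noise}. In this appendix, $K$ and $c$ do not depend on $c_0$, which is chosen small at the end. We write $\E_t$ for expectation given $(s_0,a_0,\dots,s_t)$. Note that $\E_t\rho_t=1$ and $\E_t\rho_t^2\le\rmax$.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}\label{sec:sketch}

\textbf{Step 1} changes variables and splits the error into the linear response to the additive noise and a remainder. \textbf{Step 2} bounds the linear response, using the fact that the noise covariance and the damping are both governed by $C$. \textbf{Step 3} bounds the remainder by a Lyapunov function with a Poisson correction. \textbf{Step 4} repeats that calculation for the auxiliary parameter.

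\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

\textbf{Step 1.} \emph{Change variables and split the error.} Let $e_t=\theta_t-\theta^*$, $x_t=(e_t,w_t)$ and $\xi_t=b_t-A_t\theta^*$. Define the matrix $G_t$ by
\[
G_t(e,w)=\big((C_t-B_t-A^\top)w,\ -(A_t-A)e-(C_t-C)w\big).
\]
Both $G_t$ and $\xi_t$ have stationary mean zero, and $\|G_t\|\lesssim1+\rho_t$ by Lemma~\ref{lem:matrix}(b). Put $\eta_t=\alpha_t/\beta_t$ and $n_t=(n_t^1,n_t^2)=G_tx_t+(0,\xi_t)$. Then \eqref{eq:tdc1}--\eqref{eq:tdc2} read
\begin{equation}\label{eq:error}
\begin{aligned}
w_{t+1}&=w_t+\beta_t(-Ae_t-Cw_t+n_t^2),\\
e_{t+1}&=e_t+\eta_t(w_{t+1}-w_t)+\alpha_t(A^\top w_t+n_t^1).
\end{aligned}
\end{equation}
Set $h_t=\sqrt{\alpha_t\beta_t}$ and
\[
\zeta_t=(u_t,v_t)=(e_t-\eta_tw_t,\ \sqrt{\eta_t}\,w_t).
\]
Substitution in \eqref{eq:error} gives
\begin{equation}\label{eq:zeta}
\zeta_{t+1}=F_t\zeta_t+R_tS_tn_t,\qquad F_t=R_t(I-L_t),\qquad S_t=\operatorname{diag}(\alpha_tI,h_tI),
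\end{equation}
where
\[
L_t=\begin{pmatrix}0&-h_tA^\top\\h_tA&\beta_t(C+\eta_tA)\end{pmatrix},\qquad
R_t=\begin{pmatrix}I&(\eta_t-\eta_{t+1})\eta_t^{-1/2}I\\0&(\eta_{t+1}/\eta_t)^{1/2}I\end{pmatrix}.
\]

Write $\zeta_t=\zeta_t^\Lin+\zeta_t^\Rem$. Here $\zeta^\Lin$ solves \eqref{eq:zeta} from zero with input $(0,\xi_t)$, and $\zeta^\Rem$ solves it from $\zeta_0$ with input $G_tx_t$. Let $x_t=x_t^\Lin+x_t^\Rem$ be the corresponding split in the original coordinates. With $\Lambda_t=\operatorname{diag}(\lambda\alpha_tI,\beta_tC)$, each of the two parts satisfies
\begin{equation}\label{eq:norms}
\|e_t\|\lesssim\|\zeta_t\|\lesssim\|x_t\|\lesssim\eta_t^{-1/2}\|\zeta_t\|,\qquad
\|\zeta_t\|_{\Lambda_t}^2=\alpha_t\big(\lambda\|u_t\|^2+\|w_t\|_C^2\big)\ge c\lambda\alpha_t\|x_t\|^2.
\end{equation}
Also $\Lambda_t\succeq\lambda\alpha_tI$.

\medskip\noindent
\textbf{Step 2.} \emph{Bound the linear response.} Let $\Phi_{t,k}=F_{t-1}\cdots F_k$, with $\Phi_{t,t}=I$, and let $Y_{t,k}=h_k\Phi_{t,k+1}R_k\binom0I$. Then $\zeta_t^\Lin=\sum_{k<t}Y_{t,k}\xi_k$, and $\|Y_{t,k}\xi_k\|\le\rho_kD\|Y_{t,k}\phi_k\|$. Lemmas~\ref{lem:var} and~\ref{lem:sum}(b) give
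\[
\E\|\zeta_t^\Lin\|^2\lesssim VD^2\sum_{k<t}\Big(\operatorname{tr}(Y_{t,k}CY_{t,k}^\top)+2^{-k/\tau}\|Y_{t,k}\|^2\Big)
\lesssim VD^2(d\alpha_t+\tau\alpha_t\beta_t).
\]
Since $\tau\beta_t\le1$, this and \eqref{eq:norms} yield
\begin{equation}\label{eq:linear}
\E\|\zeta_t^\Lin\|^2\lesssim dVD^2\alpha_t,\qquad \E\|x_t^\Lin\|^2\lesssim dVD^2\beta_t.
\end{equation}

\medskip\noindent
\textbf{Step 3.} \emph{Bound the remainder.} Let $P_t,W_t$ be the matrices of Lemma~\ref{lem:lyap}, and put
\[
p_t=S_tP_t\zeta_t^\Rem,\qquad p_t'=S_tR_t^\top P_{t+1}F_t\zeta_t^\Rem.
\]
The second block of $P_t\zeta_t^\Rem$ has norm at most $K\sqrt{\eta_t}\|x_t^\Rem\|$, because $\|W_t\|\le\sqrt{\eta_t}$. Also $h_t\sqrt{\eta_t}=\alpha_t$ and $\|S_t\|=h_t$. Since $\beta_tv_t^\Rem=h_tw_t^\Rem$, we have $\|(F_t-I)\zeta_t^\Rem\|\lesssim h_t\|x_t^\Rem\|$. Finally, $\|R_t-I\|$, $\|P_{t+1}-P_t\|$ and $\|S_{t+1}-S_t\|/h_t$ are all at most $K\alpha_t\le Kh_t$. These facts, which use only \eqref{eq:step}, give
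\begin{gather}
\|p_t\|\lesssim\alpha_t\|x_t^\Rem\|,\qquad \|p_t'-p_t\|\lesssim\alpha_t\beta_t\|x_t^\Rem\|,\label{eq:p}\\
\|p_{t+1}-p_t\|\lesssim\alpha_t\beta_t\big(\|x_t^\Rem\|+(1+\rho_t)\|x_t\|\big).\notag
\end{gather}
Expanding the square and using Lemma~\ref{lem:lyap}, we obtain
\[
\|\zeta_{t+1}^\Rem\|_{P_{t+1}}^2\le\|\zeta_t^\Rem\|_{P_t}^2-\tfrac1{32}\|\zeta_t^\Rem\|_{\Lambda_t}^2
+2p_t'^\top G_tx_t+K\alpha_t\beta_t\|G_tx_t\|^2.
\]
Apply Lemma~\ref{lem:poisson} to $p_t$ with $q_t=K\alpha_t\|x_t^\Rem\|$ and $m_t=K\alpha_t\beta_t$, and let $H_t$ be the correction defined there. For $\mathcal V_t=\|\zeta_t^\Rem\|_{P_t}^2+2H_t$ we get
\begin{equation}\label{eq:drift}
\E_t\mathcal V_{t+1}\le\mathcal V_t-\tfrac1{32}\|\zeta_t^\Rem\|_{\Lambda_t}^2+K\alpha_tZ_t,
\end{equation}
where
\[
Z_t=\tau\beta_t\|x_t^\Rem\|(D+\|x_t\|)+V\beta_t\big(\|x_t\|^2+V\beta_tD^2\big).
\]

Let $\mathcal E_t=V^2D^2\beta_t^2/\lambda^2$. We use Young's inequality, \eqref{eq:linear}, $d\le1/\lambda$ and $V\beta_t\le c_0\lambda$. For every $\varepsilon\in(0,1]$ they give
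\begin{equation}\label{eq:Z}
\E Z_t\le(\varepsilon+Kc_0)\lambda\,\E\|x_t^\Rem\|^2+K\varepsilon^{-1}\lambda\mathcal E_t.
\end{equation}
Take $\varepsilon$ and $c_0$ to be small universal constants. By \eqref{eq:norms}, the first term of \eqref{eq:Z} is absorbed in \eqref{eq:drift}, so
\[
\E\mathcal V_{t+1}\le\E\mathcal V_t-\frac{\lambda\alpha_t}{64}\E\|\zeta_t^\Rem\|^2+K\lambda\alpha_t\mathcal E_t.
\]
Moreover, $|H_t|\lesssim\tau\alpha_t(\|x_t^\Rem\|^2+\|x_t^\Lin\|^2)$ and $\alpha_t\|x_t^\Rem\|^2\lesssim\beta_t\|\zeta_t^\Rem\|^2$. Hence
\[
\tfrac14\E\|\zeta_t^\Rem\|^2-K\mathcal E_t\le\E\mathcal V_t\le\tfrac74\E\|\zeta_t^\Rem\|^2+K\mathcal E_t.
\]
It follows that $\E\mathcal V_{t+1}\le(1-\lambda\alpha_t/200)\E\mathcal V_t+K\lambda\alpha_t\mathcal E_t$. Unrolling this with Lemma~\ref{lem:sum}(a) gives
\begin{equation}\label{eq:rem}
\E\|\zeta_t^\Rem\|^2\lesssim\Gamma_{0,t}\Delta_0+\mathcal E_t=U_t.
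\end{equation}
Together, \eqref{eq:norms}, \eqref{eq:linear} and \eqref{eq:rem} prove \eqref{eq:main}.

\medskip\noindent
\textbf{Step 4.} \emph{Bound the tracking error.} By \eqref{eq:error},
\[
w_{t+1}^\Rem=(I-\beta_tC)w_t^\Rem-\beta_tAe_t^\Rem+\beta_t(0\ \ I)G_tx_t.
\]
By Lemma~\ref{lem:matrix}(b), for $\beta\le1/100$ and any $e,w$,
\begin{align*}
\|(I-\beta C)w-\beta Ae\|^2
&\le\|w\|^2-(2\beta-2\beta^2)\|w\|_C^2+4\beta\|w\|_C\|e\|+8\beta^2\|e\|^2\\
&\le(1-\lambda\beta)\|w\|^2+K\beta\|e\|^2.
\end{align*}
Apply Lemma~\ref{lem:poisson} to $p_t=(0,\beta_tw_t^\Rem)$ with $q_t=K\beta_t\|x_t^\Rem\|$ and $m_t=K\beta_t^2$, and call the correction $H_t'$. For $\mathcal W_t=\|w_t^\Rem\|^2+2H_t'$, expansion of the square gives
\[
\E_t\mathcal W_{t+1}\le\mathcal W_t-\lambda\beta_t\|w_t^\Rem\|^2+K\beta_t\|e_t^\Rem\|^2+K\beta_tZ_t.
\]
By \eqref{eq:Z} and \eqref{eq:rem}, the expectation of the last three terms is at most $-\frac12\lambda\beta_t\E\|w_t^\Rem\|^2+K\beta_tU_t$. Also
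\[
2\E|H_t'|\le K\tau\beta_t\E\big(\|x_t^\Rem\|^2+\|x_t^\Lin\|^2\big)\le\tfrac14\E\|w_t^\Rem\|^2+KU_t.
\]
Therefore $\E\mathcal W_{t+1}\le(1-\frac25\lambda\beta_t)\E\mathcal W_t+K\beta_tU_t$. Lemma~\ref{lem:sum}(a) gives $U_{t+1}\ge(1-\lambda\beta_t/200)U_t$. Induction then yields $\E\mathcal W_t\lesssim U_t/\lambda$, and so $\E\|w_t^\Rem\|^2\lesssim U_t/\lambda$.

Finally, $z_t=w_t^\Lin+w_t^\Rem+C^{-1}Ae_t$, and $\|C^{-1}Ae\|^2\le4\|e\|^2/\lambda$ by Lemma~\ref{lem:matrix}(b). With \eqref{eq:linear} and \eqref{eq:main}, this proves \eqref{eq:track}.\qed

\subsection{Technical Lemmas for the Mean Dynamics}\label{sec:mean}

The lemmas in this subsection use no stepsize condition other than \eqref{eq:step}.

\begin{lemma}\label{lem:matrix}
For all $x,y\in\mathbb R^d$:
\begin{enumerate}
\item[(a)] $\operatorname{tr}C\le1$, and hence $d\lambda\le1$.
\item[(b)] $|y^\top Ax|\le2\|y\|_C\|x\|$, and hence $\|A\|\le2$.
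\item[(c)] $|y^\top Ax|\le2\sqrt{\rmax}\,\|y\|_C\|x\|_C$.
\item[(d)] $\|A^{-\top}x\|_C^2\le\|x\|^2/\lambda$, and hence $\|A^{-1}\|\le1/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take expectations under stationarity. Part (a) follows from $\|\phi\|\le1$. For (b), use $|y^\top Ax|\le2\|x\|\E[\rho_t|y^\top\phi_t|]$ and $\E_t\rho_t=1$. For (c), Cauchy--Schwarz and $s_{t+1}\sim\mu$ give
\[
|y^\top Ax|\le|y^\top Cx|+\big(\E\rho_t^2(y^\top\phi_t)^2\big)^{1/2}\big(\E(x^\top\phi_{t+1})^2\big)^{1/2}
\le(1+\sqrt{\rmax})\|y\|_C\|x\|_C.
\]
Part (d) follows from $A^{-1}CA^{-\top}=(A^\top C^{-1}A)^{-1}$ and \eqref{eq:lambda}.
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $J=\operatorname{diag}(I,-I)$ and
\[
W_t=\frac{\lambda\sqrt{\eta_t}}8A^{-\top}+8h_tA,\qquad
P_t=\begin{pmatrix}I&W_t^\top/2\\W_t/2&I\end{pmatrix},\qquad Q_t=JP_tJ.
\]
Then $\|W_t\|\le\sqrt{\eta_t}$, the eigenvalues of $P_t$ and $Q_t$ lie in $[\frac12,\frac32]$, and $\|R_t-I\|+\|P_{t+1}-P_t\|\lesssim c_0\lambda\alpha_t$. If $c_0$ is small enough, then
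\[
F_t^\top P_{t+1}F_t\preceq P_t-\tfrac1{32}\Lambda_t,\qquad
F_tQ_tF_t^\top\preceq Q_{t+1}-\tfrac1{32}\Lambda_t.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:matrix}, $\|W_t\|\le\sqrt{\eta_t}(1/8+16\beta_t)\le\sqrt{\eta_t}\le1$, which also gives the eigenvalue bounds. By \eqref{eq:step}, the relative changes of $\eta_t$ and $h_t$ in one step are at most $Kc_0\lambda\alpha_t$. This gives the bounds on $R_t-I$ and $P_{t+1}-P_t$.

Drop the index $t$. We first prove
\begin{equation}\label{eq:frozen}
(I-L)^\top P(I-L)\preceq P-\tfrac1{16}\Lambda.
\end{equation}
Let $\tilde C=C+\eta A$. Lemma~\ref{lem:matrix}(c) and $\eta\le1/(4\sqrt{\rmax})$ give
\begin{equation}\label{eq:sector}
v^\top\tilde Cv\ge\tfrac12\|v\|_C^2,\qquad |y^\top\tilde Cv|\le\tfrac32\|y\|_C\|v\|_C.
\end{equation}
Fix $\zeta=(u,v)$, and write $-L\zeta=(\dot u,\dot v)=(hA^\top v,\,-hAu-\beta\tilde Cv)$. Put
\[
\mathsf a=\sqrt{\lambda\alpha}\,\|u\|,\qquad \mathsf b=\sqrt\beta\,\|v\|_C,\qquad \mathsf c=h\|Au\|.
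\]
Then $\|\dot u\|^2\le4\alpha\mathsf b^2$ and $\|\dot v\|^2\le2\mathsf c^2+\frac92\beta\mathsf b^2$.

The increment of $\|\zeta\|_P^2=\|\zeta\|^2+v^\top Wu$ has four parts. The first-order increment of $\|\zeta\|^2$ is $-2\beta v^\top\tilde Cv\le-\mathsf b^2$, because the off-diagonal blocks of $L$ cancel. The first summand of $W$ contributes, by \eqref{eq:sector} and Lemma~\ref{lem:matrix}(d),
\[
\frac{\lambda\sqrt\eta}8\big(\dot v^\top A^{-\top}u+v^\top A^{-\top}\dot u\big)
\le\tfrac18\big(-\mathsf a^2+\tfrac32\mathsf{ab}+\mathsf b^2\big)
\le-\tfrac1{16}\mathsf a^2+\tfrac{17}{64}\mathsf b^2.
\]
The second summand of $W$ contributes
\[
8h\big(\dot v^\top Au+v^\top A\dot u\big)
\le8\big(-\mathsf c^2+\tfrac32\sqrt\beta\,\mathsf{bc}+4\alpha\mathsf b^2\big)
\le-4\mathsf c^2+(32\alpha+9\beta)\mathsf b^2.
\]
The second-order part is $\|(\dot u,\dot v)\|_P^2\le3\mathsf c^2+(6\alpha+\frac{27}4\beta)\mathsf b^2$. Since $\alpha,\beta\le1/100$, the four parts add up to at most
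\[
-\tfrac1{16}\mathsf a^2-\big(\tfrac{47}{64}-38\alpha-16\beta\big)\mathsf b^2-\mathsf c^2
\le-\tfrac1{16}(\mathsf a^2+\mathsf b^2).
\]
This proves \eqref{eq:frozen}.

The matrix $JL^\top J$ equals $L$ with $\tilde C$ replaced by $\tilde C^\top$, which also satisfies \eqref{eq:sector}. So \eqref{eq:frozen} holds for $JL^\top J$, and conjugation by $J$ gives $(I-L)Q(I-L)^\top\preceq Q-\frac1{16}\Lambda$.

Inserting $R_t$, and replacing $P_t,Q_t$ by $P_{t+1},Q_{t+1}$ where needed, changes these two inequalities by matrices of norm at most $Kc_0\lambda\alpha_t$. Since $\Lambda_t\succeq\lambda\alpha_tI$, the claim follows for small $c_0$.
\end{proof}

\begin{lemma}\label{lem:sum}
For small enough $c_0$, the following hold.
\begin{enumerate}
\item[(a)] Let $q_k=\alpha_k^i\beta_k^j$ with $i,j\ge0$ and $i+j\le2$. Then $q_k\Gamma_{k,t}\le q_t$ for $k\le t$, and $\sum_{k<t}\lambda\alpha_k\Gamma_{k+1,t}q_k\lesssim q_t$.
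\item[(b)] $\sum_{k<t}Y_{t,k}CY_{t,k}^\top\preceq K\alpha_tI$, and $\|Y_{t,k}\|^2\lesssim\alpha_t\beta_t$ for $k<t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $(1+c_0\lambda\alpha_k)^2(1-\lambda\alpha_k/200)\le1-\lambda\alpha_k/400$. Thus
\[
q_k\Gamma_{k,t}\le q_t\prod_{l=k}^{t-1}(1-\lambda\alpha_l/400).
\]
For the sum, use $q_k\le2q_{k+1}$, apply this bound at $k+1$, and telescope.

(b) Since $\Lambda_k\succeq\frac23\lambda\alpha_kQ_{k+1}$, Lemma~\ref{lem:lyap} implies
\[
F_kQ_kF_k^\top+\tfrac1{64}\Lambda_k\preceq(1-\lambda\alpha_k/200)Q_{k+1}.
\]
Hence $M_k=\Gamma_{k,t}^{-1}\Phi_{t,k}Q_k\Phi_{t,k}^\top$ satisfies
\[
M_k+\tfrac1{64}\Gamma_{k,t}^{-1}\Phi_{t,k+1}\Lambda_k\Phi_{t,k+1}^\top\preceq M_{k+1},\qquad M_t=Q_t.
\]
It follows that $\|\Phi_{t,k}\|^2\le3\Gamma_{k,t}$ and
\begin{equation}\label{eq:gram}
\sum_{k<t}\Gamma_{k,t}^{-1}\Phi_{t,k+1}\Lambda_k\Phi_{t,k+1}^\top\preceq96I.
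\end{equation}
Next, $R_k\Lambda_kR_k^\top\preceq\Lambda_k+Kc_0\lambda\alpha_kI\preceq2\Lambda_k$. Therefore $Y_{t,k}CY_{t,k}^\top\preceq2\alpha_k\Phi_{t,k+1}\Lambda_k\Phi_{t,k+1}^\top$. By (a), $\alpha_k\le\alpha_t/\Gamma_{k,t}$, so \eqref{eq:gram} gives the first claim. The second follows from $\|Y_{t,k}\|^2\lesssim\alpha_k\beta_k\Gamma_{k,t}$ and (a).
\end{proof}

\subsection{Technical Lemmas for Markovian Noise}\label{sec:noise}

We use Ibragimov's covariance inequality \cite{ibragimov}. Let $X,Y$ be real square-integrable variables. Suppose that $|\mathbb P(E'|E)-\mathbb P(E')|\le\varphi$ for all $E\in\sigma(X)$ of positive probability and all $E'\in\sigma(Y)$. Then $|\operatorname{Cov}(X,Y)|\le2(\varphi\,\E X^2\,\E Y^2)^{1/2}$.

\begin{lemma}\label{lem:var}
Let $f_k$ be a vector-valued function of $(s_k,a_k,s_{k+1})$ with $\|f_k\|\le(1+\rho_k)g_k(s_k)$, and let $\E_\mu f_k$ be its stationary mean. For any initial distribution,
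\[
\E\Big\|\sum_{k<t}(f_k-\E_\mu f_k)\Big\|^2\lesssim V\sum_{k<t}\big(\mu(g_k^2)+2^{-k/\tau}\|g_k\|_\infty^2\big).
\]
\end{lemma}
\begin{proof}
Let $\bar f_k=\E_kf_k$. This is a function of $s_k$ with norm at most $2g_k(s_k)$. Split
\[
f_k-\E_\mu f_k=(f_k-\bar f_k)+(\bar f_k-\E\bar f_k)+(\E\bar f_k-\E_\mu f_k).
\]
The first terms are martingale differences, so their sum has second moment at most $4\rmax\sum_k\E g_k^2(s_k)$.

For the second terms, apply Ibragimov's inequality to each coordinate, with $\varphi=2^{-\lfloor(k-j)/\tau\rfloor}$ for times $j\le k$. Since $\sum_{i\ge0}2^{-\lfloor i/\tau\rfloor/2}\lesssim\tau$, their sum has second moment at most $K\tau\sum_k\E g_k^2(s_k)$.

The third terms are deterministic, with norm at most $K2^{-k/\tau}\|g_k\|_\infty$. By Cauchy--Schwarz, the squared norm of their sum is at most $K\tau\sum_k2^{-k/\tau}\|g_k\|_\infty^2$.

To finish, note that $\E g_k^2(s_k)\le\mu(g_k^2)+2^{1-k/\tau}\|g_k\|_\infty^2$.
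\end{proof}

\begin{lemma}\label{lem:poisson}
Under the hypotheses of Theorem~\ref{thm:upper}, let $\bar G(s)=\E[G_t|s_t=s]$ and $\hat G=\sum_{j\ge0}\mathsf P^j\bar G$. Let $p_t\in\mathbb R^{2d}$ and $q_t\ge0$ be adapted, and let $m_t\ge0$ be deterministic. Suppose that
\[
\|p_t\|\le q_t,\qquad \|p_{t+1}-p_t\|\le\beta_tq_t+m_t(1+\rho_t)\|x_t\|.
\]
Then $H_t=p_t^\top\hat G(s_t)x_t$ satisfies $|H_t|\lesssim\tau q_t\|x_t\|$ and
\[
\E_t\big[p_t^\top G_tx_t+H_{t+1}-H_t\big]\lesssim\tau\beta_tq_t(D+\|x_t\|)+\tau m_t\big(\|x_t\|^2+V\beta_tD^2\big).
\]
\end{lemma}
\begin{proof}
Since $\|\bar G(s)\|\lesssim1$ and $\mu(\bar G)=0$, we have $\|\hat G(s)\|\lesssim\tau$. This bounds $H_t$. The identity $\E_t[G_t+\hat G(s_{t+1})]=\hat G(s_t)$ shows that the conditional expectation in the statement equals
\[
\E_t\big[p_t^\top\hat G(s_{t+1})(x_{t+1}-x_t)+(p_{t+1}-p_t)^\top\hat G(s_{t+1})x_{t+1}\big].
\]
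The updates give $\|x_{t+1}-x_t\|\lesssim\beta_t(1+\rho_t)(D+\|x_t\|)$. Since $\beta_t\rmax\le V\beta_t\le1$, they also give $\|x_{t+1}\|\lesssim\|x_t\|+V\beta_tD$. Insert these two bounds, and use $\E_t\rho_t=1$ and $(V\beta_t)^2\le V\beta_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

We use Assouad's method \cite{tsybakov}. Fix $q\in(0,1/2]$ and index the problems by $\omega\in\{\pm1\}^d$.

The states are pairs $(i,y)\in\{1,\dots,d\}\times\{\pm1\}$, and the feature of $(i,y)$ is the $i$th coordinate vector. The reward is the second component $y'$ of the next state, and $\gamma=1-\sqrt{d\lambda}$. There are two actions. The action \emph{keep} leaves $i$ unchanged, and the action \emph{reset} draws a new index $i'$ uniformly. The target policy always keeps. Initially $i$ is uniform and $y=1$. The rest of the construction depends on $m=\max\{\tau,\rmax\}\ge2$.
\begin{itemize}
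\item If $\tau\ge\rmax$, the behavior policy resets with probability $1/m$. A reset draws $y'$ with mean $q\omega_{i'}$, and keeping leaves $y$ unchanged. The importance weights are at most $2$. Assumption~\ref{as:3} holds because $(1-1/\tau)^\tau\le1/2$.
\item If $\tau<\rmax$, the behavior policy keeps with probability $1/m$. Keeping draws $y'$ with mean $q\omega_i$, and a reset draws $y'$ with mean zero. The importance weights are at most $\rmax$. Assumption~\ref{as:3} holds because a reset has probability at least $1/2$.
\end{itemize}
In both cases $C=I/d$, $A=(1-\gamma)I/d$ and $b=q\omega/d$. Hence
\[
A^\top C^{-1}A=\lambda I,\qquad \theta^*=\frac{q\omega}{\sqrt{d\lambda}},\qquad \|\theta^*\|^2=\frac{q^2}\lambda.
\]
Choose $q^2=\min\{\lambda,dm/(8t)\}$. Then all these problems belong to the class.

Flipping $\omega_i$ changes only the draws with mean $q\omega_i$. The index is uniform at every time, so the expected number of such draws in $t$ transitions is $t/(dm)$. Each contributes Kullback--Leibler divergence $q\log\frac{1+q}{1-q}\le4q^2$. By the chain rule, the two trajectory laws have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

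Consequently, for uniform $\omega$, the sign of $\hat\theta_i$ differs from $\omega_i$ with probability at least $1/4$. On that event, the squared error in coordinate $i$ is at least $q^2/(d\lambda)$. Summing over $i$, the average risk is at least $q^2/(4\lambda)$. Since $m\ge(\tau+\rmax)/2$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:bias}}

In this proof, $K$, $c$ and the constants in $O(\cdot)$ are universal and independent of $c_1$, which is chosen small at the end.

\medskip\noindent
\textbf{Step 1.} \emph{Construct the problem.} The states are $s=(\chi,\iota)\in\{\pm1\}^2$, with scalar feature $\phi(s)=(3+\iota)/4$. The action is a sign, which becomes the next value of $\iota$. Independently of everything else, $\chi$ flips with probability $1/(2\tau)$ at each step. The behavior policy and the initial state are uniform, so the chain is stationary. Assumption~\ref{as:3} holds because $(1-1/\tau)^\tau\le1/2$, and all importance weights are at most $2$.

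Let $\gamma=0.9$ and $a=\sqrt{5\lambda/8}\le c_1$. The reward is the constant $4a/3$. Choose the target policy so that
\[
\gamma\,\E_\pi[\phi(s')\mid s]=\frac56-\frac{4a}3-\frac\chi{15}.
\]
This is possible because the right side lies in $[0.45,0.9]$. The function
\[
\bar A(s)=\E[A_t|s_t=s]=\E[C_t-B_t|s_t=s]=\phi(s)^2-\phi(s)\Big(\frac56-\frac{4a}3-\frac\chi{15}\Big)
\]
has average $a+\chi/20$ over $\iota$. Thus $C=5/8$, $A=b=a$, $A^2/C=\lambda$ and $\theta^*=1$.

Put $g_t=1-\E\theta_t$ and $\bar w_t=\E w_t$. We argue by induction under the hypothesis
\begin{equation}\label{eq:hyp}
|g_k|\le3\quad\text{and}\quad|\bar w_k|\le1\qquad\text{for all }k\le t.
\end{equation}
It holds at $t=0$, and Step 4 extends it from $t$ to $t+1$.

\medskip\noindent
\textbf{Step 2.} \emph{Compute the mean of the noise.} By \eqref{eq:regular}, $\beta_k/\beta_{k+1}\le1+c_1^2/\tau$. Hence, for $i\in\{1,2\}$, $j\in\{0,1\}$ and every $n$,
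\begin{equation}\label{eq:geom}
\sum_{k<n}(1-1/\tau)^{n-k}(n-k)^j\beta_k^i=O(\tau^{1+j}\beta_n^i).
\end{equation}
Let $X_k=(\theta_k,w_k)$, and let $N_k$ be the largest of the norms of $\E[\chi_kX_k]$, $\E[\iota_kX_k]$ and $\E[\chi_k\iota_kX_k]$. Every function of the state is a linear combination of $1,\chi,\iota,\chi\iota$. So for $k\le t$ and any function $f$ of the $k$th transition with $|f|\le1$, the Markov property and \eqref{eq:hyp} give
\begin{equation}\label{eq:incr}
\|\E[f\cdot(X_{k+1}-X_k)]\|\le K\beta_k(1+N_k).
\end{equation}
The sign $\iota_{k+1}$ is fair and independent of $(X_k,\chi_{k+1})$. Therefore $\E[\iota_{k+1}X_{k+1}]$ and $\E[\chi_{k+1}\iota_{k+1}X_{k+1}]$ are bounded by the right side of \eqref{eq:incr}. The flip of $\chi$ at step $k$ is independent of $(\chi_k,X_{k+1})$, so
\begin{equation}\label{eq:chi}
\E[\chi_{k+1}X_{k+1}]=(1-1/\tau)\big(\E[\chi_kX_k]+\E[\chi_k(X_{k+1}-X_k)]\big).
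\end{equation}
Starting from $N_0=0$, induction with \eqref{eq:geom}--\eqref{eq:chi} shows that $N_k\le K\tau\beta_k\le1$ for $k\le t$. The two moments containing $\iota_k$ are then $O(\beta_k)$.

We have $\mu(\chi\phi)=\mu(\chi\phi^2)=0$ and $\mu(\chi\bar A)=1/20$. Hence \eqref{eq:tdc2} gives
\[
\E[\chi_k(w_{k+1}-w_k)]=-\frac{\beta_k}{20}\E\theta_k+O(\tau\beta_k^2).
\]
Also $|\E\theta_t-\E\theta_k|\le K(t-k)\beta_k$ by \eqref{eq:incr}. Unrolling \eqref{eq:chi} and using \eqref{eq:geom}, we get
\[
\E[\chi_tw_t]=-\frac{m_t}{20}(1-g_t)+O(\tau^2\beta_t^2),\qquad m_t=\sum_{k<t}(1-1/\tau)^{t-k}\beta_k.
\]
Here $0\le m_t\le K\tau\beta_t$, and $m_t\ge\tau\beta_t/4$ when $t\ge\tau$.

The noise in \eqref{eq:error} satisfies $\E n_t^1=\E[(\bar A(s_t)-a)w_t]$ and $n_t^2=(b_t-b)-(A_t-A)\theta_t-(C_t-C)w_t$. Since $1/\tau\le c_1$ and $\tau\beta_t\le c_1$, we conclude that
\begin{equation}\label{eq:meannoise}
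\E n_t^1=-\frac{m_t}{400}(1-g_t)+O(c_1\tau\beta_t),\qquad \E n_t^2=O(\tau\beta_t).
\end{equation}

\medskip\noindent
\textbf{Step 3.} \emph{Reduce to a scalar recursion.} Taking expectations in \eqref{eq:error} gives
\begin{equation}\label{eq:means}
\begin{aligned}
\bar w_{t+1}&=\bar w_t+\beta_t(ag_t-C\bar w_t+\E n_t^2),\\
g_{t+1}&=g_t-\eta_t(\bar w_{t+1}-\bar w_t)-\alpha_t(a\bar w_t+\E n_t^1).
\end{aligned}
\end{equation}
Let $\Theta_k=a|g_k|+\tau\beta_k$. We claim that $|\bar w_k|\le K_*\Theta_k$ for $k\le t+1$, with a universal $K_*\ge1$. This holds at $k=0$. If it holds at $k\le t$ and $K_*$ is large enough, then
\[
|\bar w_{k+1}|\le(1-\tfrac58\beta_k)K_*\Theta_k+K\beta_k\Theta_k\le(1-\beta_k/2)K_*\Theta_k.
\]
Moreover $|g_{k+1}-g_k|\le KK_*\alpha_k\Theta_k$. Since $a\le c_1$, this gives $\Theta_{k+1}\ge(1-KK_*c_1\beta_k)\Theta_k$. For small $c_1$, the claim follows.

Define $y_k=g_k+\eta_k(1-a/C)\bar w_k$. By the claim,
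\begin{equation}\label{eq:gy}
|g_k-y_k|+\Theta_k=O(c_1|y_k|+\tau\beta_k),\qquad k\le t+1.
\end{equation}
Using $a^2/C=\lambda$ in \eqref{eq:means}, we obtain the identity
\[
y_{t+1}=y_t-\alpha_t\Big(\lambda g_t+\E n_t^1+\frac aC\E n_t^2\Big)-(\eta_t-\eta_{t+1})\Big(1-\frac aC\Big)\bar w_{t+1}.
\]
By \eqref{eq:regular}, $0\le\eta_t-\eta_{t+1}\le c_1\alpha_t$. Insert \eqref{eq:meannoise}, \eqref{eq:gy} and $|\bar w_{t+1}|\le K_*\Theta_t$. Collecting the errors proportional to $|y_t|$ into the coefficient of $y_t$, we find
\begin{equation}\label{eq:scalar}
y_{t+1}=(1-\lambda_t\alpha_t)(1+\varepsilon_t)y_t+f_t,\qquad
f_t=\frac{\alpha_tm_t}{400}(1-g_t)+O(c_1\tau\alpha_t\beta_t),
\end{equation}
where $\lambda_t\in[\lambda/2,2\lambda]$ and $|\varepsilon_t|\le Kc_1(\eta_t-\eta_{t+1})$. The same holds at all earlier times, and $\sum_{k\le t}|\varepsilon_k|\le Kc_1$.

\medskip\noindent
\textbf{Step 4.} \emph{Close the induction and bound the bias.} Under \eqref{eq:hyp}, both $y_k-g_k$ and $y_{k+1}-y_k$ are $O(c_1)$ for $k\le t$. Up to time $\tau$, \eqref{eq:incr} gives $y_k=1+O(c_1)$. From time $\tau$ on, the bound $m_k\ge\tau\beta_k/4$ gives
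\[
f_k\ge c\tau\alpha_k\beta_k\quad\text{if }y_k\le\tfrac34,\qquad\qquad f_k\le0\quad\text{if }y_k\ge\tfrac54.
\]
Thus every excursion of $y$ outside $(\frac34,\frac54)$ begins after time $\tau$, within $O(c_1)$ of an endpoint. During an upper excursion, \eqref{eq:scalar} lets $y$ grow by a factor of at most $e^{Kc_1}$. During a lower excursion, $y$ stays positive. Hence $0<y_{t+1}\le2$. With \eqref{eq:gy} and the bound on $\bar w_{t+1}$, this extends \eqref{eq:hyp} to $t+1$. All the estimates above therefore hold at all times.

Now fix $t\ge1$ with $y_t\le3/4$, and let $t_1\le t$ be the start of the current lower excursion. Then $y_{t_1}\ge1/2$. Put
\[
\Pi=\prod_{j=t_1}^{t-1}(1-2\lambda\alpha_j),\qquad
\kappa_k=2\lambda\alpha_k\prod_{j=k+1}^{t-1}(1-2\lambda\alpha_j),
\]
so that $\sum_{k=t_1}^{t-1}\kappa_k=1-\Pi$. Unrolling \eqref{eq:scalar} gives
\[
y_t\ge\frac\Pi4+\frac{c\tau}\lambda\sum_{k=t_1}^{t-1}\kappa_k\beta_k.
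\]
If $\Pi\ge1/2$, then $y_t\ge1/8$. Otherwise $\sum_k\kappa_k\ge1/2$. In that case $\beta_k\ge\beta_t$ gives $\sum_k\kappa_k\beta_k\ge\beta_t/2$. Also $\beta_k\ge\alpha_k\ge\kappa_k/(2\lambda)$, so Cauchy--Schwarz gives $\sum_k\kappa_k\beta_k\ge1/(8\lambda t)$. In every case, including $y_t>3/4$,
\[
y_t\ge c\min\Big\{1,\frac{\tau\beta_t}\lambda+\frac\tau{\lambda^2t}\Big\}.
\]
Finally, \eqref{eq:gy} gives $g_t\ge y_t/2-K\tau\beta_t$, and $\tau\beta_t\le c_1\min\{1,\tau\beta_t/\lambda\}$. For small $c_1$, the same lower bound therefore holds for $g_t$, with a smaller $c$. Squaring completes the proof.\qed

\section{Proof of Theorem~\ref{thm:block}}

Here $c_0$ is fixed, the index $k$ counts blocks, and $\E_k$ is expectation given the trajectory up to the state $s_{2\ell k}$. Constants are independent of $K_1$ until it is fixed in Step 3. Put $\bar V=V/\ell$ and $\varepsilon=2^{-\ell/\tau}\le1/T$. By the definition of $T_0$,
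\begin{equation}\label{eq:small}
\beta_k+\bar V\beta_k+d\bar V\alpha_k+\varepsilon/\lambda\le K/K_1.
\end{equation}
So \eqref{eq:step} holds for large $K_1$, and Lemmas~\ref{lem:lyap} and~\ref{lem:sum} apply. Recursion \eqref{eq:zeta} holds with the block averages $\hat A_k,\hat B_k,\hat C_k,\hat b_k$ in place of single samples.

\medskip\noindent
\textbf{Step 1.} \emph{Split the noise.} Let
\[
\psi_k=\hat b_k-\hat A_k\theta_k+Ae_k,\qquad \tilde\psi_k=\psi_k-\E_k\psi_k.
\]
Then $n_k=(0,\tilde\psi_k)+\tilde n_k$, where
\[
\tilde n_k=\big((\hat C_k-\hat B_k-A^\top)w_k,\ \E_k\psi_k-(\hat C_k-C)w_k\big).
\]
Apply Lemma~\ref{lem:var} conditionally on the start of the block, with zero summands at the first $\ell$ times. For $y^\top\psi_k$, use $g(s)=(D+2\|e_k\|)|y^\top\phi(s)|/\ell$. For the terms containing $w_k$, use $g(s)=|\phi(s)^\top w_k|/\ell$. Since $\varepsilon I\preceq C$, the lemma and the mixing bound give
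\begin{gather*}
\E_k[\tilde\psi_k\tilde\psi_k^\top]\preceq K\bar V(D^2+\|e_k\|^2)C,\qquad
\|\E_k\tilde n_k\|\lesssim\varepsilon(D+\|x_k\|),\\
\E_k\|\tilde n_k\|^2\lesssim\bar V\|w_k\|_C^2+\varepsilon^2(D^2+\|e_k\|^2).
\end{gather*}
For i.i.d.\ transitions these three bounds hold directly, with $\bar V=\rmax$ and $\varepsilon=0$. No other property of the noise is used below.

\medskip\noindent
\textbf{Step 2.} \emph{Bound the two responses.} Fix $n\ge1$ and let $M_n=D^2+\max_{k<n}\E\|e_k\|^2$. Let $\zeta^\Lin$ now solve \eqref{eq:zeta} from zero with input $(0,\tilde\psi_k)$, and let $\zeta^\Rem=\zeta-\zeta^\Lin$. The $\tilde\psi_k$ are martingale differences. So Lemma~\ref{lem:sum}(b) gives $\E[\zeta_k^\Lin(\zeta_k^\Lin)^\top]\preceq K\bar VM_n\alpha_kI$ for $k\le n$. Using $\operatorname{tr}C\le1$ and \eqref{eq:small}, we deduce
\begin{equation}\label{eq:blocklin}
\E\|\zeta_k^\Lin\|^2\lesssim d\bar V\alpha_kM_n,\qquad
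\E\|w_k^\Lin\|_C^2\lesssim\bar V\beta_kM_n,\qquad
\E\|w_k^\Lin\|^2\lesssim\sqrt{\rmax}\,M_n.
\end{equation}
For $k<n$, Lemma~\ref{lem:lyap} and \eqref{eq:p} give
\begin{align*}
\E\|\zeta_{k+1}^\Rem\|_{P_{k+1}}^2\le{}&\E\|\zeta_k^\Rem\|_{P_k}^2-\tfrac1{32}\E\|\zeta_k^\Rem\|_{\Lambda_k}^2
+K\alpha_k\varepsilon\,\E\big[\|x_k^\Rem\|(D+\|x_k\|)\big]\\
&+K\alpha_k\beta_k\big(\bar V\,\E\|w_k\|_C^2+\varepsilon^2M_n\big).
\end{align*}
Substitute $\|x_k\|\le\|e_k\|+\|w_k^\Lin\|+\|x_k^\Rem\|$ and $\|w_k\|_C^2\le2\|w_k^\Lin\|_C^2+2\|w_k^\Rem\|_C^2$. By \eqref{eq:norms} and \eqref{eq:small}, the negative term absorbs $K\alpha_k\varepsilon\|x_k^\Rem\|^2$ and $K\alpha_k\beta_k\bar V\|w_k^\Rem\|_C^2$ when $K_1$ is large. Young's inequality and \eqref{eq:blocklin} bound the other terms. The result is
\[
\E\|\zeta_{k+1}^\Rem\|_{P_{k+1}}^2\le\Big(1-\frac{\lambda\alpha_k}{200}\Big)\E\|\zeta_k^\Rem\|_{P_k}^2
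+K\alpha_kM_n\Big(\bar V^2\beta_k^2+\frac{\sqrt{\rmax}\,\varepsilon^2}\lambda\Big).
\]

\medskip\noindent
\textbf{Step 3.} \emph{Close the recursion.} Unroll the last inequality with Lemma~\ref{lem:sum}(a), add \eqref{eq:blocklin}, and insert the stepsizes. With $T_n=\ell(n+k_0)\ge K_1T_0$ for $n\ge1$, this gives
\begin{equation}\label{eq:blockfinal}
\E\|e_n\|^2\le K\Gamma_{0,n}\Delta_0+KM_n\Big(\frac{dV}{\lambda T_n}+\frac{T_0^2}{T_n^2}+\frac{T_0^2}{T^2}\Big).
\end{equation}
The bracket is at most $3/K_1$. Fix $K_1$ so large that the coefficient of $M_n$ is at most $1/2$. Induction on $n$ then yields $M_n\lesssim D^2+\Delta_0$.

At $n=N$ we have $T_N\ge T/2$, and Lemma~\ref{lem:sum}(a) gives $\Gamma_{0,N}\le(\alpha_N/\alpha_0)^2=(K_1T_0/T_N)^2$. Substituting these bounds in \eqref{eq:blockfinal} proves the theorem.\qed

\end{document}
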